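\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\NR}{\textnormal{Nash-regret}}
\newcommand{\tk}{\tilde\kappa_\mu}
\newcommand{\ul}{\underline}

\title{Nash Regret Linear in $\alpha$ for Markov $\alpha$-Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that independent projected gradient ascent has Nash regret $O(T^{-1/2}+\alpha)$ in every Markov $\alpha$-potential game. The bound of Guo, Li, Maheshwari, Sastry and Wu for the same algorithm is $O(T^{-1/2}+\sqrt{\alpha})$. Our step size does not depend on $\alpha$, and the linear dependence on $\alpha$ is optimal. We then give a thresholded independent algorithm whose iterates are eventually $O(N\alpha)$-stationary Nash equilibria, where $N$ is the number of players and the constant depends only on the discount factor $\gamma$. This order is the limit of efficient computation: for an absolute constant $c>0$, finding a $cN\alpha$-stationary Nash equilibrium is PPAD-hard. Both upper bounds rest on an approximation of the game by a team game, with error $O(N\alpha/(1-\gamma))$ in the potential and in every player's advantage function. For the potential, we show that this order is sharp.
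\end{abstract}

\section{Introduction}

When several agents learn at once in a common dynamic environment, one would like their policies to approach a Nash equilibrium (NE). This is intractable in general Markov games \cite{DGZ}, but simple gradient methods achieve it in Markov potential games \cite{Leonardos,Ding}. Guo, Li, Maheshwari, Sastry and Wu \cite{Guo} introduced \emph{Markov $\alpha$-potential games} to cover the ground in between. In such a game, one function $\Phi$ tracks each player's gain from a unilateral deviation up to an error $\alpha$, from every initial state.

Their main result on learning \cite[Theorem 6.1]{Guo} concerns the independent projected gradient-ascent algorithm of \cite{Ding}. Suppose there are $N$ players with at most $\bar A$ actions each. Let $H=1/(1-\gamma)$, and let $C_\Phi$ bound the oscillation of $\Phi$. For two choices of the step size, they bound the Nash regret after $T$ iterations by
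\begin{equation}\label{eq:old}
O\Big(H^{9/4}\sqrt{\tk N\bar A}\;X^{1/4}\Big)
\quad\text{and}\quad
O\Big(H^{3}\min(\kappa_\mu,|S|)^2\sqrt{N\bar A}\;X^{1/2}\Big),
\qquad X:=\frac{C_\Phi}{T}+N^2\alpha,
\end{equation}
where $\tk\le\min(\kappa_\mu,|S|)$ and $\kappa_\mu$ are distribution mismatch coefficients. As $T\to\infty$, the better bound is of order $\sqrt\alpha$. The problem of finding sharp bounds is posed in the conclusion of \cite{Guo}.

In this paper, we determine the correct dependence on $\alpha$. For the same algorithm and the same class of games, with a step size that depends only on $N$, $\bar A$ and $\gamma$, we prove (Theorem \ref{thm:pg})
\begin{equation}\label{eq:new}
\NR(T)\le 6H^2\sqrt{\frac{\tk N\bar A\,(C_\Phi+4NH\alpha)}{T}}+12H^{5/2}\sqrt{\tk N\bar A}\;N\alpha .
\end{equation}
Up to an absolute constant, this is at most each bound in \eqref{eq:old} whenever that bound is nontrivial. The exponent of $\alpha$ cannot be raised further: there are games in which every iterate has Nash gap at least $N\alpha/1024$, whatever the step size (Theorem \ref{thm:cycle}).

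Next, we determine the best accuracy that any efficient algorithm can reach from all initial states at once, which is the solution concept of \cite{Guo}. For the discount factor $1/2$ the answer is $\Theta(N\alpha)$. On one side, a thresholded independent algorithm has last-iterate gap at most $8H^2N\alpha+o(1)$ for every discount factor. This limit involves neither a mismatch coefficient nor the numbers of states and actions (Theorem \ref{thm:threshold}). On the other side, accuracy $cN\alpha$ is PPAD-hard (Theorem \ref{thm:hard}). We also sharpen the regret of the centralized sequential maximum improvement algorithm \cite[Theorem 6.2]{Guo} from order $(\alpha+1/T)^{1/4}$ to order $\alpha+1/T$ (Theorem \ref{thm:seq}).

The square root in \eqref{eq:old} arises because each iteration is charged an error of order $\alpha$, however little the policies move. The definition gives no control of the derivatives of $\Phi$, so we replace $\Phi$ by another function. We show that the Bellman residual of $\Phi$ is close to a one-stage payoff $\phi$. The team game with payoff $\phi$ then reproduces the advantage function of every player, at every state, up to $4NH\alpha$ (Theorem \ref{thm:team}). With the team value as a Lyapunov function, the error of a step is proportional to its length. The learning algorithms never use $\phi$ or $\Phi$.

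\subsection{Additional Related Works}

The closest subsequent work is by Etesami \cite{Etesami1,Etesami2}, who studies Markov $\alpha$-potential games under bandit feedback. The general bounds in \cite{Etesami1} contain fractional powers of $\alpha$. An additive $\alpha$ is obtained there when the potential is the value function of a one-stage payoff and the players have an oracle for the advantages \emph{of that potential}. We require neither condition. The sequel \cite{Etesami2} obtains fully online regret and last-iterate bounds under a visitation assumption, with residual terms in $\alpha$, in the oracle bias, and in the sensitivity of the transitions to one player's action. Our residual terms vanish with $\alpha$ for arbitrary transitions. However, we use exact $Q$-functions as in \cite{Guo}, so the rates in $T$ are not comparable. Maheshwari, Wu and Sastry \cite{MWS} prove asymptotic results for actor-critic dynamics under a different notion of near-potential game, imposed on gradients.

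For static near-potential games, best-response dynamics were analyzed by Candogan, Ozdaglar and Parrilo \cite{COP}, and mirror descent by Anagnostides et al.\ \cite{APFS}. The best-response argument carries over to a Markov game with \emph{one fixed} initial distribution. If a coordinator lets the player with the largest gap best respond, then $\Phi$ rises by at least that gap minus $\alpha$, so the regret is at most $\alpha+C_\Phi/T$. This argument does not cover simultaneous gradient steps. By Theorem \ref{thm:hard}, its guarantee is also PPAD-hard to achieve for all initial distributions at once when $N$ is large.

Several of our tools are borrowed. Applying the performance difference identity \cite{KL} to the joint update is how Ding et al.\ \cite{Ding} treat identical-interest games. Our thresholded algorithm is a variant of conservative policy iteration \cite{KL}. Frank--Wolfe updates were used in Markov potential games in \cite{DWY}, and a gap-dependent step size in \cite{Etesami2}. Replicating players to reduce their individual influence is a familiar device for static games; see \cite{AS}. Our hardness result is a reduction from that of Daskalakis, Golowich and Zhang \cite{DGZ}.

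\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\mathcal P(Y)$ for the probability simplex on a finite set $Y$. Functions of the state are column vectors, $\mathbf 1$ is the all-ones vector, and inequalities between vectors or matrices are entrywise.

\section{Markov Games}\label{sec:setup}

A Markov game $\game$ has players $i\in[N]$, a finite state set $S$, finite action sets $A_i$ with product $A$, payoffs $u_i:S\times A\to[0,1]$, a transition kernel $P(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $\bar A=\max_i|A_i|$. A policy of player $i$ is a map $\pi_i:S\to\mathcal P(A_i)$. Players randomize independently, and $\Pi$ is the set of joint policies. For an action or action profile $a$, we write $\ul a$ for the policy that plays $a$ in every state.

Player $i$ is \emph{active} at $s$ if $P(\cdot|s,a)$ or some $u_j(s,a)$ depends on $a_i$. Throughout, $m\in[N]$ is an upper bound on the number of active players at any state. One can always take $m=N$. The game is \emph{turn-based} if one can take $m=1$.

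For $r:S\times A\to\R$ and $\pi\in\Pi$, let $r^\pi(s)$ and $P^\pi(s,s')$ be the averages of $r(s,a)$ and $P(s'|s,a)$ over $a\sim\pi(s)$. Define
\begin{gather*}
L^\pi=I-\gamma P^\pi,\qquad M^\pi=(L^\pi)^{-1},\qquad V_r(\pi)=M^\pi r^\pi,\\
Q^\pi_{r,i}(s,b)=\E_{a_{-i}\sim\pi_{-i}(s)}\Big[r(s,b,a_{-i})+\gamma\sum_{s'}P(s'|s,b,a_{-i})V_r(s',\pi)\Big].
\end{gather*}
Here $V_r(s,\pi)$ is entry $s$ of $V_r(\pi)$, and $V_r(\mu,\pi)$ denotes its average over $s\sim\mu$. Player $i$ has value function $V_i=V_{u_i}$ and $Q$-function $Q_i^\pi=Q^\pi_{u_i,i}$, both with values in $[0,H]$. Since $M^\pi(s',s)$ is the expected discounted number of visits to $s$ starting from $s'$,
\begin{equation}\label{eq:M}
M^\pi\ge I,\qquad M^\pi\mathbf 1=H\mathbf 1,\qquad M^\pi(s',s)\le M^\pi(s,s).
\end{equation}
The definitions give the performance difference identity \cite{KL}:
\begin{equation}\label{eq:pd}
V_r(\pi')-V_r(\pi)=M^{\pi'}B_r(\pi',\pi),\qquad B_r(\pi',\pi):=r^{\pi'}-L^{\pi'}V_r(\pi).
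\end{equation}
Entry $s$ of the \emph{advantage} $B_r(\pi',\pi)$ depends on $\pi'$ only through $\pi'(s)$, and is zero if $\pi'(s)=\pi(s)$. If only player $i$ deviates, it equals $\langle\pi_i'(s)-\pi_i(s),Q^\pi_{r,i}(s)\rangle$.

\begin{definition}[Nash gap and Nash regret]
For $\mu\in\mathcal P(S)$, let
\[
\Gap_\mu(\pi)=\max_{i,\pi_i'}\big(V_i(\mu,\pi_i',\pi_{-i})-V_i(\mu,\pi)\big),\qquad \Gap(\pi)=\max_\mu\Gap_\mu(\pi).
\]
The policy $\pi$ is an \emph{$\epsilon$-stationary NE} if $\Gap(\pi)\le\epsilon$. Given $\mu$ and iterates $\pi^{(t)}$, set $\NR(T)=\frac1T\sum_{t=1}^T\Gap_\mu(\pi^{(t)})$.
\end{definition}

Let $d^\pi_\mu=(1-\gamma)\mu^\top M^\pi$ be the discounted visitation distribution, and let $\bar d_\mu(s)=\max_\pi d^\pi_\mu(s)$. The mismatch coefficients in \eqref{eq:old} are
\[
\kappa_\mu=\sup_\pi\|d^\pi_\mu/\mu\|_\infty,\qquad
\tk=\inf_{\nu\in\mathcal P(S)}\sup_\pi\|d^\pi_\mu/\nu\|_\infty=\sum_s\bar d_\mu(s),
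\]
where the last equality holds because the best $\nu$ is proportional to $\bar d_\mu$. Finally, define the \emph{one-step gap} $G_i^\pi(s)=\max_bQ_i^\pi(s,b)-\langle\pi_i(s),Q_i^\pi(s)\rangle$. By \eqref{eq:M} and \eqref{eq:pd},
\begin{equation}\label{eq:gaps}
\max_{i,s}\mu(s)G_i^\pi(s)\le\Gap_\mu(\pi)\le H\max_{i,\pi'}\sum_sd^{\pi'}_\mu(s)G_i^\pi(s).
\end{equation}
For the left inequality, let player $i$ switch to a maximizing action at $s$ only.

\section{Markov $\alpha$-potential games and team games}\label{sec:team}

In this section, we approximate an arbitrary Markov $\alpha$-potential game by a game in which all players have the same payoff.

\begin{definition}[Markov $\alpha$-potential game \cite{Guo}]
A map $\Phi:\Pi\to\R^S$ is an \emph{$\alpha$-potential function} of $\game$ if, for all $i$, $\pi$ and $\pi_i'$,
\begin{equation}\label{eq:alpha}
\big\|(\Phi-V_i)(\pi_i',\pi_{-i})-(\Phi-V_i)(\pi)\big\|_\infty\le\alpha .
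\end{equation}
In that case $\game$ is a \emph{Markov $\alpha$-potential game}.
\end{definition}

In \cite{Guo}, $\alpha$ is the least such number over a class of bounded equicontinuous functions. We need neither minimality nor continuity, so our upper bounds apply to that number in particular. Throughout, $C_\Phi>0$ satisfies $\|\Phi(\pi)-\Phi(\pi')\|_\infty\le C_\Phi$ for all $\pi,\pi'$, and
\[
\beta:=4NH\alpha .
\]

\begin{theorem}[Team approximation]\label{thm:team}
Let $\Phi$ be an $\alpha$-potential function, and set $\phi(s,a)=\big(L^{\ul a}\Phi(\ul a)\big)(s)$. Then for every $\pi\in\Pi$:
\begin{itemize}
\item[(i)] $\|V_\phi(\pi)-\Phi(\pi)\|_\infty\le\beta/2$;
\item[(ii)] $|\langle\delta,Q^\pi_{\phi,i}(s)-Q^\pi_i(s)\rangle|\le\beta\|\delta\|_1$ for all $i$, all $s$, and all $\delta\in\R^{A_i}$ whose entries sum to zero.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W_i=\Phi-V_i$, and let $\rho(\pi)=L^\pi\Phi(\pi)$ be the Bellman residual of $\Phi$. For every $i$,
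\begin{equation}\label{eq:rho}
\rho(\pi)=u_i^\pi+L^\pi W_i(\pi).
\end{equation}
Fix $i$ and $s$, and write $\pi^b=(\ul b,\pi_{-i})$ for $b\in A_i$. By \eqref{eq:rho},
\[
\rho(\pi^b)=u_i^{\pi^b}+L^{\pi^b}W_i(\pi)+L^{\pi^b}\big(W_i(\pi^b)-W_i(\pi)\big).
\]
The last term has norm at most $(1+\gamma)\alpha\le2\alpha$ by \eqref{eq:alpha}. When $b\sim\pi_i(s)$, row $s$ of $u_i^{\pi^b}$ and of $L^{\pi^b}$ averages to row $s$ of $u_i^\pi$ and of $L^\pi$. Hence
\begin{equation}\label{eq:one}
\big|\E_{b\sim\pi_i(s)}\,\rho(s,\ul b,\pi_{-i})-\rho(s,\pi)\big|\le2\alpha .
\end{equation}
Now let $R_k=\E_{a\sim\pi(s)}\,\rho(s,\ul a_1,\dots,\ul a_k,\pi_{k+1},\dots,\pi_N)$, so that $R_0=\rho(s,\pi)$ and $R_N=\phi^\pi(s)$. Since \eqref{eq:one} holds for every joint policy, $|R_k-R_{k-1}|\le2\alpha$. Therefore
\[
\|\phi^\pi-\rho(\pi)\|_\infty\le2N\alpha,\qquad \|\phi^{\pi^b}-\rho(\pi^b)\|_\infty\le2(N-1)\alpha,
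\]
where the second bound uses that step $k=i$ changes nothing for $\pi^b$. Part (i) follows from the identity $V_\phi(\pi)-\Phi(\pi)=M^\pi(\phi^\pi-\rho(\pi))$.

For (ii), apply \eqref{eq:rho} to $\pi^b$ to obtain
\[
B_\phi(\pi^b,\pi)-B_{u_i}(\pi^b,\pi)
=\big(\phi^{\pi^b}-\rho(\pi^b)\big)+L^{\pi^b}\big(W_i(\pi^b)-W_i(\pi)\big)-L^{\pi^b}\big(V_\phi(\pi)-\Phi(\pi)\big).
\]
The right side has norm at most $2(N-1)\alpha+2\alpha+2(1+\gamma)NH\alpha=\beta$. Entry $s$ of the left side is $Q^\pi_{\phi,i}(s,b)-Q^\pi_i(s,b)$ plus a number that does not depend on $b$. Taking the inner product with $\delta$ removes that number.
\end{proof}

A maximizer of $\Phi$ that is common to all initial states is an $\alpha$-stationary NE \cite{Guo}, but the definition does not provide one. Theorem \ref{thm:team} gives a substitute that always exists.

\begin{corollary}\label{cor:mdp}
Every Markov $\alpha$-potential game has a deterministic $9NH\alpha$-stationary NE. One can be computed, without knowing $\Phi$ or $\alpha$, in time polynomial in the size of the tabular description of the game.
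\end{corollary}

\section{Examples of Markov $\alpha$-potential games}\label{sec:examples}

We now give two families of games. The first shows that the loss in Theorem \ref{thm:team}(i) has the right order. The second underlies the lower bounds of Section \ref{sec:lower}.

\subsection{A two-state game}

Let $\bar\alpha$ be the infimum of all $\alpha'$ such that $V_r$ is an $\alpha'$-potential function for some $r:S\times A\to\R$. This is the value of the semi-infinite linear program in \cite[Section 5]{Guo} with its bound on $\|r\|_\infty$ removed. Theorem \ref{thm:team}(i) gives $\bar\alpha\le(4NH+1)\alpha$ in every Markov $\alpha$-potential game, and this is sharp up to an absolute constant.

\begin{proposition}\label{prop:sharp}
For every $N\ge2$ and $\gamma\in(0,1)$, there are $\alpha>0$ and a Markov $\alpha$-potential game with two states and two actions per player such that $\bar\alpha\ge(N-1)H\alpha/4$.
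\end{proposition}

\subsection{Replicated turn-based game}

Let $\game$ be a two-player turn-based game in which player $c(s)$ controls state $s$. Write its payoffs and transitions as $u_i(s,b)$ and $P(\cdot|s,b)$, where $b$ is the controller's action. The \emph{replicated game} $\game^n$ has $N=2n$ players $(i,k)\in[2]\times[n]$ and states $(s,k)\in S\times[n]$. At $(s,k)$, player $(c(s),k)$ chooses $b\in A_{c(s)}$, and each player $(i,l)$ receives $u_i(s,b)$. The next state is $(s',k')$, where $s'\sim P(\cdot|s,b)$ and $k'$ is independent and uniform on $[n]$.

For a policy $\pi$ of $\game^n$, let $\pi(s,k)$ be the controller's mixed action at $(s,k)$. Let $\bar\pi$ be a policy of $\game$ in which the controller of $s$ plays $\bar\pi(s)=\frac1n\sum_k\pi(s,k)$. Replication makes $\alpha$ small while preserving the players' incentives.

\begin{proposition}\label{prop:rep}
Suppose the payoffs of $\game$ lie in $[0,\lambda]$ with $\lambda\le1$. Then:
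\begin{itemize}
\item[(i)] under $\pi$, the $Q$-function of the controller at $(s,k)$ is $Q^{\bar\pi}_{c(s)}(s)$;
\item[(ii)] $\game^n$ is a Markov $\alpha$-potential game with $\alpha=4\lambda\gamma H^2/N$. For $\gamma=1/2$ this is $8\lambda/N$.
\end{itemize}
\end{proposition}

\section{Approximation algorithms and Nash-regret analysis}\label{sec:alg}

This section treats three algorithms. In the first two, all players update simultaneously, and each uses only her own $Q$-function. We abbreviate $Q_i^{\pi^{(t)}}$ and $G_i^{\pi^{(t)}}$ to $Q_i^{(t)}$ and $G_i^{(t)}$.

\subsection{Projected gradient-ascent algorithm}

Algorithm \ref{alg:pg} is the algorithm of \cite{Ding,Guo}, unchanged.

\begin{algorithm}[H]
\caption{Projected Gradient-Ascent Algorithm}\label{alg:pg}
\begin{algorithmic}
\STATE \textbf{Input:} step size $\eta$. Each $\pi_i^{(0)}(s)$ is uniform on $A_i$.
\FOR{$t=0,1,2,\dots$ and all $i\in[N]$, $s\in S$}
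\STATE Let $\pi_i^{(t+1)}(s)$ be the Euclidean projection of $\pi_i^{(t)}(s)+\eta Q_i^{(t)}(s)$ onto $\mathcal P(A_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pg}
Run Algorithm \ref{alg:pg} on a Markov $\alpha$-potential game with $0<\eta\le1/(4H^2m\bar A)$. Then for every initial distribution $\mu$ and every $T\ge1$,
\[
\NR(T)\le3H\sqrt{\frac{\tk(C_\Phi+\beta)}{\eta T}}+12H^{5/2}\sqrt{\tk m\bar A}\;N\alpha .
\]
\end{theorem}

\begin{remark}
Taking $m=N$ and the largest $\eta$ gives \eqref{eq:new}. The admissible range also contains the step size used in \cite{Guo} for the second bound in \eqref{eq:old}. To compare the bounds, note that $(C_\Phi+\beta)/T\le4HX$ and $N\alpha\le X$. If $X\le1/H$, the right side of \eqref{eq:new} is therefore at most $24H^{5/2}(\tk N\bar AX)^{1/2}$, which is at most $24$ times either expression in \eqref{eq:old}. If $X>1/H$, both expressions exceed the trivial bound $H$.
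\end{remark}

The proof uses three lemmas, in which $\phi$ is the payoff from Theorem \ref{thm:team}. Lemma \ref{lem:improve} is the main step: its error $\beta\sigma$ vanishes with the length $\sigma$ of the update. Lemma \ref{lem:sum} sums such estimates over time at each state separately. Lemma \ref{lem:convert} turns the result into a regret bound.

\begin{lemma}[Policy improvement]\label{lem:improve}
Suppose $\beta\le H/2$. For $\pi,\pi'\in\Pi$ and $s\in S$, put $\delta_i=\pi_i'(s)-\pi_i(s)$ and $\sigma=\sum_i\|\delta_i\|_1$. Then
\[
B_\phi(\pi',\pi)(s)\ge\sum_i\langle\delta_i,Q_i^\pi(s)\rangle-\beta\sigma-H^2\sigma^2 .
\]
\end{lemma}

\begin{lemma}[Summation]\label{lem:sum}
Suppose $B_\phi(\pi^{(t+1)},\pi^{(t)})\ge f_t-e\mathbf 1$ for all $t\in[T]$, with vectors $f_t\ge0$ and a scalar $e\ge0$. Then $\sum_{t=1}^Tf_t(s)\le C_\Phi+\beta+eHT$ for every $s$.
\end{lemma}

\begin{lemma}[From one-step gaps to regret]\label{lem:convert}
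Suppose $G_i^{(t)}(s)\le\theta+y_t(s)$ for all $i,s,t$, and $\frac1T\sum_{t=1}^Ty_t(s)^2\le K$ for all $s$. Then
\[
\NR(T)\le H\theta+H\sqrt{\tk K},\qquad \frac1T\sum_{t=1}^T\Gap(\pi^{(t)})\le H\theta+H\sqrt{|S|K}.
\]
\end{lemma}

\subsubsection*{Proof of Theorem \ref{thm:pg}}

Put $D=m\bar A$. The second term of the bound equals $3H^{3/2}\sqrt{\tk D}\,\beta$. It exceeds $H$ if $\beta>H/2$, so we may assume $\beta\le H/2$. Fix $t$ and $s$, and let
\[
\delta_i=\pi_i^{(t+1)}(s)-\pi_i^{(t)}(s),\qquad z=z_t(s)=\frac1\eta\Big(\sum_i\|\delta_i\|_2^2\Big)^{1/2}.
\]
If $i$ is not active at $s$, then $Q_i^{(t)}(s)$ is a constant vector and $\delta_i=0$. Hence $\sigma=\sum_i\|\delta_i\|_1\le\eta\sqrt D\,z$. The optimality condition for the projection is
\begin{equation}\label{eq:proj}
\big\langle p-\pi_i^{(t+1)}(s),\ \eta Q_i^{(t)}(s)-\delta_i\big\rangle\le0\qquad\text{for all }p\in\mathcal P(A_i).
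\end{equation}
Taking $p=\pi_i^{(t)}(s)$ gives $\langle\delta_i,Q_i^{(t)}(s)\rangle\ge\|\delta_i\|_2^2/\eta$. By Lemma \ref{lem:improve},
\[
B_\phi(\pi^{(t+1)},\pi^{(t)})(s)\ge\eta z^2-\eta\beta\sqrt D\,z-\eta^2H^2Dz^2\ge\frac\eta2z^2-\eta D\beta^2,
\]
where we used $\eta H^2D\le1/4$ and $\beta\sqrt D\,z\le z^2/4+D\beta^2$. Lemma \ref{lem:sum} now gives, for every $s$,
\begin{equation}\label{eq:energy}
\frac1T\sum_{t=1}^Tz_t(s)^2\le\frac{2(C_\Phi+\beta)}{\eta T}+2HD\beta^2 .
\end{equation}

Next we bound the one-step gap. The simplex has diameter at most $\sqrt2$, the entries of $Q_i^{(t)}(s)$ lie in $[0,H]$, and those of $\delta_i$ sum to zero. So \eqref{eq:proj} gives, for every $p\in\mathcal P(A_i)$,
\[
\langle p-\pi_i^{(t)}(s),Q_i^{(t)}(s)\rangle
\le\frac{\sqrt2}{\eta}\|\delta_i\|_2+\langle\delta_i,Q_i^{(t)}(s)\rangle
\le\sqrt2\,z+\frac H2\eta\sqrt D\,z\le2z .
\]
Thus $G_i^{(t)}(s)\le2z_t(s)$. Apply Lemma \ref{lem:convert} with $\theta=0$, $y_t=2z_t$, and $K$ equal to four times the right side of \eqref{eq:energy}. We obtain
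\[
\NR(T)\le H\sqrt{8\tk}\left(\sqrt{\frac{C_\Phi+\beta}{\eta T}}+\sqrt{HD}\,\beta\right),
\]
and the theorem follows since $\sqrt8\le3$. \qed

\subsection{Thresholded improvement algorithm}

The factor $\sqrt{\tk m\bar A}$ in front of $\alpha$ in Theorem \ref{thm:pg} comes from steps whose gain is too small to outweigh the error $\beta\sigma$. If the players know an upper bound $\alpha$, they can skip such steps.

\begin{algorithm}[H]
\caption{Thresholded Improvement Algorithm}\label{alg:threshold}
\begin{algorithmic}
\STATE \textbf{Input:} threshold $\theta$, step size $\eta$, any $\pi^{(0)}\in\Pi$.
\FOR{$t=0,1,2,\dots$ and all $i\in[N]$, $s\in S$}
\STATE Let $g_i=(G_i^{(t)}(s)-\theta)_+$, and let $p_i$ be the point mass at a maximizer of $Q_i^{(t)}(s,\cdot)$.
\STATE Set $\pi_i^{(t+1)}(s)=(1-\eta g_i)\,\pi_i^{(t)}(s)+\eta g_i\,p_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:threshold}
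Run Algorithm \ref{alg:threshold} on a Markov $\alpha$-potential game with $\theta=8NH\alpha$ and $\eta=1/(8mH^2)$. Then for every $\mu$ and every $T\ge1$,
\[
\NR(T)\le8H^2N\alpha+4H^2\sqrt{\frac{\tk m(C_\Phi+\beta)}{T}} .
\]
The same bound holds for $\frac1T\sum_{t=1}^T\Gap(\pi^{(t)})$ with $|S|$ in place of $\tk$. Moreover,
\[
\limsup_{t\to\infty}\Gap(\pi^{(t)})\le8H^2N\alpha .
\]
\end{theorem}

\subsubsection*{Proof of Theorem \ref{thm:threshold}}

The update is well defined because $\eta g_i\le\eta H\le1$. We have $\theta=2\beta$, so all claims are trivial if $\beta>H/2$. Assume otherwise, and fix $t$ and $s$. The increments $\delta_i=\eta g_i(p_i-\pi_i^{(t)}(s))$ satisfy
\[
\langle\delta_i,Q_i^{(t)}(s)\rangle=\eta g_i(g_i+\theta),\qquad\|\delta_i\|_1\le2\eta g_i .
\]
At most $m$ of the $g_i$ are nonzero. With $y_t(s)=(\sum_ig_i^2)^{1/2}$, Lemma \ref{lem:improve} gives
\[
B_\phi(\pi^{(t+1)},\pi^{(t)})(s)\ge\eta y_t(s)^2+\eta(\theta-2\beta)\sum_ig_i-4\eta^2H^2m\,y_t(s)^2=\frac\eta2y_t(s)^2 .
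\]
By Lemma \ref{lem:sum} with $e=0$, we have $\sum_{t\ge1}y_t(s)^2\le16mH^2(C_\Phi+\beta)$ for every $s$. Since $G_i^{(t)}(s)\le\theta+y_t(s)$, Lemma \ref{lem:convert} yields the two averaged bounds. Finally, $y_t(s)\to0$ for every $s$, and $\Gap(\pi^{(t)})\le H\theta+H\max_sy_t(s)$ by \eqref{eq:gaps}. \qed

\subsection{Sequential maximum improvement algorithm}

The second algorithm of \cite{Guo} is centralized, and can be described as follows. Let $h^\pi(s)$ be the sum of the Shannon entropies of $\pi_1(s),\dots,\pi_N(s)$. For $\tau>0$, set $\tilde V_i(\pi)=V_i(\pi)+\tau M^\pi h^\pi$. At time $t$ the algorithm computes
\[
\Delta_t=\max_{i,s,\pi_i'}\big(u_i^{\pi'}+\tau h^{\pi'}-L^{\pi'}\tilde V_i(\pi^{(t)})\big)(s)\ge0,\qquad\text{where }\pi'=(\pi_i',\pi^{(t)}_{-i}).
\]
For a maximizing triple, it replaces $\pi_i^{(t)}(s)$ by $\pi_i'(s)$ and changes nothing else. If $\Delta_t=0$ it stops, and we repeat the final policy. This algorithm takes full steps, so a linear bound follows without Theorem \ref{thm:team}.

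\begin{theorem}\label{thm:seq}
In a Markov $\alpha$-potential game, if $\tau HN\log\bar A\le C_\Phi/T$, then these iterates satisfy
\[
\NR(T)\le\frac1T\sum_{t=1}^T\Gap(\pi^{(t)})\le H|S|\Big(\alpha+\frac{3C_\Phi}{T}\Big).
\]
\end{theorem}

\subsubsection*{Proof of Theorem \ref{thm:seq}}

The entries of $\tau M^\pi h^\pi$ lie in $[0,C_\Phi/T]$. As in \eqref{eq:pd},
\[
\tilde V_i(\pi')-\tilde V_i(\pi)=M^{\pi'}\big(u_i^{\pi'}+\tau h^{\pi'}-L^{\pi'}\tilde V_i(\pi)\big).
\]
Applied to an arbitrary unilateral deviation, this gives $\Gap(\pi^{(t)})\le H\Delta_t+C_\Phi/T$. Applied to the update, together with $M^{\pi'}\ge I$, it shows that $\mathbf 1^\top\tilde V_i$ rises by at least $\Delta_t$ for the player $i$ who moves. Let $\tilde\Phi(\pi)=\Phi(\pi)+\tau M^\pi h^\pi$. Then $\tilde\Phi-\tilde V_i=\Phi-V_i$, so $\mathbf 1^\top\tilde\Phi$ rises by at least $\Delta_t-|S|\alpha$. The oscillation of $\mathbf 1^\top\tilde\Phi$ is at most $2|S|C_\Phi$. Hence $\frac1T\sum_{t=1}^T\Delta_t\le|S|(\alpha+2C_\Phi/T)$, and the claim follows. \qed

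\section{Lower bounds}\label{sec:lower}

We now use replicated games to show that the order $N\alpha$ is unavoidable, first for Algorithm \ref{alg:pg} and then for the efficient computation of stationary equilibria.

\subsection{Projected gradient-ascent algorithm}

\begin{theorem}\label{thm:cycle}
Let $N$ be even and $0<\alpha\le8/N$. There are a turn-based $N$-player Markov $\alpha$-potential game with $\bar A=2$ and $\gamma=1/2$, and a distribution $\mu$ with $\tk\le2$, such that Algorithm \ref{alg:pg} satisfies $\Gap_\mu(\pi^{(t)})\ge N\alpha/1024$ for every $\eta>0$ and every $t$.
\end{theorem}

On these games, the second term in Theorem \ref{thm:pg} is attained up to an absolute constant.

\subsubsection*{Proof of Theorem \ref{thm:cycle}}

Put $\lambda=N\alpha/8$ and $n=N/2$. The base game $\game$ has states $1$, $2$ and an absorbing state $\bot$. Player $i$ controls state $i$, where action $0$ leads to $\bot$ and action $1$ leads to the other player's state. Let $u_1(2,b)=\lambda b$, with $u_1=\lambda/4$ in the other states. Let $u_2(1,b)=\lambda(1-b)$, with $u_2=\lambda/2$ in the other states.

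Let $x$ and $y$ be the probabilities of action $1$ in states $1$ and $2$, and put $z=(x-\frac12,\,y-\frac14)$. The function $v=V_1-\lambda/2$ satisfies $v(\bot)=0$, $v(1)=\frac x2v(2)$ and $v(2)=\lambda z_2+\frac y2v(1)$. Solving these equations, and the analogous ones for player 2, gives
\[
Q_1(1,1)-Q_1(1,0)=wz_2,\qquad Q_2(2,1)-Q_2(2,0)=-wz_1,\qquad w=\frac{2\lambda}{4-xy}\ge\frac\lambda2 .
\]
So Algorithm \ref{alg:pg} adds $\frac{\eta w}{2}(z_2,-z_1)$ to $(x,y)$ and clips the result to $[0,1]^2$. The added vector is orthogonal to $z$, so $\|z\|_2$ does not decrease in a step without clipping. After a step with clipping, $(x,y)$ lies on the boundary of the square, where $\|z\|_2\ge1/4$. Initially $\|z\|_2=1/4$. Hence $\|z\|_2\ge1/4$ at all times. In the sum of the two one-step gaps the terms $\pm wz_1z_2$ cancel, which leaves
\[
G_1(1)+G_2(2)=w\max_{x'\in[0,1]}\big(x'-\tfrac12\big)z_2+w\max_{y'\in[0,1]}\big(\tfrac14-y'\big)z_1\ge\frac w4\|z\|_1\ge\frac{\lambda}{32}.
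\]

Now consider $\game^n$, which is a Markov $\alpha$-potential game by Proposition \ref{prop:rep}(ii). By Proposition \ref{prop:rep}(i) and induction on $t$, the iterate and the controller's one-step gap at $(s,k)$ are those of the base game at $s$. Let $\mu$ be uniform on the two states $(1,1)$ and $(2,1)$. Then \eqref{eq:gaps} gives $\Gap_\mu(\pi^{(t)})\ge\lambda/128=N\alpha/1024$.

Finally, always playing action $1$ maximizes $d^\pi_\mu(s,k)$ for all $s\ne\bot$ and all $k$ at once, so these states contribute $1$ to $\tk$. Under any policy, the $n$ copies of $\bot$ have equal visitation, so they contribute at most $1$. \qed

\subsection{Arbitrary efficient algorithms}

We use the following result of Daskalakis, Golowich and Zhang \cite[Theorem 3.1]{DGZ}: \emph{there is a constant $\epsilon_0>0$ such that computing an $\epsilon_0$-stationary NE of a two-player turn-based Markov game with $\gamma=1/2$ is PPAD-hard.} They call such a policy an $\epsilon_0$-perfect NE. Their rewards $r_i$ lie in $[-1,1]$ and their values are multiplied by $1-\gamma$, so the substitution $u_i=(1+r_i)/2$ gives our normalization with the same gaps.

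\begin{theorem}\label{thm:hard}
Let $c=\epsilon_0/16$. For every fixed even $N$ and rational $\alpha\in(0,8/N]$, computing a $cN\alpha$-stationary NE of a turn-based $N$-player Markov $\alpha$-potential game with $\gamma=1/2$ is PPAD-hard.
\end{theorem}

For the same class, Corollary \ref{cor:mdp} reaches accuracy $18N\alpha$ in polynomial time, and Algorithm \ref{alg:threshold} approaches accuracy $32N\alpha$ with independent updates.

\subsubsection*{Proof of Theorem \ref{thm:hard}}

Given a two-player turn-based game with $\gamma=1/2$, multiply its payoffs by $\lambda=N\alpha/8$ to obtain $\game$, and form $\game^{N/2}$. This takes polynomial time, and the result is a Markov $\alpha$-potential game by Proposition \ref{prop:rep}(ii). Let $\pi$ be a $cN\alpha$-stationary NE of $\game^{N/2}$. By \eqref{eq:gaps} with point masses $\mu$, all its one-step gaps are at most $cN\alpha$. By Proposition \ref{prop:rep}(i), $G^{\bar\pi}_{c(s)}(s)$ is the average over $k$ of the controller's one-step gap at $(s,k)$. The other player's one-step gap at $s$ is zero. Applying \eqref{eq:gaps} in $\game$ gives $\Gap(\bar\pi)\le2cN\alpha=\lambda\epsilon_0$. Thus $\bar\pi$ is an $\epsilon_0$-stationary NE of the given game. \qed

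\section{Conclusion}

In Markov $\alpha$-potential games, the worst-case limiting Nash regret of projected gradient ascent is linear in $\alpha$. For stationary equilibria, an independent algorithm reaches accuracy of order $N\alpha$, and a sufficiently small constant multiple of $N\alpha$ is PPAD-hard. Some questions remain. Our lower bounds in Section \ref{sec:lower} have $H$, $\bar A$, $m$ and $\tk$ bounded, so they do not show that the dependence on these parameters is optimal. In particular, when all players act in the same state, our upper and lower bounds for Algorithm \ref{alg:pg} differ by a factor $\sqrt N$. Algorithm \ref{alg:threshold} removes this factor from the upper bound, but needs an upper bound on $\alpha$. We have also not treated bandit feedback.

\appendix

\section{Proofs in Section \ref{sec:team}}

\subsection{Proof of Corollary \ref{cor:mdp}}

Fix a profile $o\in A$. Following the path construction of Monderer and Shapley \cite{MS}, let $a^{(i)}=(a_1,\dots,a_i,o_{i+1},\dots,o_N)$ for $a\in A$, and define
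\[
F(a)=\sum_{i=1}^N\Big(V_i\big(\ul a^{(i)}\big)-V_i\big(\ul a^{(i-1)}\big)\Big),\qquad r(s,a)=\big(L^{\ul a}F(a)\big)(s).
\]
The payoff $r$ is obtained from the game by solving $N|A|$ linear systems.

Subtracting a fixed vector from $\Phi$, we may assume $\Phi(\ul o)=0$. Summing \eqref{eq:alpha} along the path gives $\|F(a)-\Phi(\ul a)\|_\infty\le N\alpha$, and hence $\|r-\phi\|_\infty\le2N\alpha$. With Theorem \ref{thm:team}(i), we get $\|V_r(\pi)-\Phi(\pi)\|_\infty\le4NH\alpha$ for all $\pi$. So $V_r$ is an $(8NH+1)\alpha$-potential function.

The Markov decision process with action set $A$ and payoff $r$ has a deterministic policy that is optimal from every state, and linear programming finds one in polynomial time \cite{Puterman}. A deterministic joint policy belongs to $\Pi$. No deviation from it raises $V_r$, so no unilateral deviation gains more than $(8NH+1)\alpha\le9NH\alpha$. \qed

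\section{Proofs in Section \ref{sec:examples}}

\subsection{Proof of Proposition \ref{prop:sharp}}

Label the players $0,1,\dots,n$, where $n=N-1$. States and actions are in $\{0,1\}$. Write $\hat a=\frac1n\sum_{j\ge1}a_j$, and for small $\xi>0$ let
\[
P(0|0,a)=\tfrac12+\xi a_0,\quad P(1|1,a)=\tfrac12+\xi\hat a,\quad u_0(s,a)=(1-s)a_0,\quad u_j(s,a)=s\hat a\ \ (j\ge1).
\]
Values depend only on $x=\pi_0(1|0)$ and $y=\frac1n\sum_{j\ge1}\pi_j(1|1)$, and $V_1=\dots=V_n$. Inverting the $2\times2$ matrix $L^\pi$ gives
\[
V_0(s;x,y)=x\,\frac{1-s+\gamma H(\frac12-\xi y)}{1-\gamma\xi(x+y)},\qquad
V_1(s;x,y)=y\,\frac{s+\gamma H(\frac12-\xi x)}{1-\gamma\xi(x+y)} .
\]
Below, $\xi\to0$ and implied constants depend only on $N$ and $\gamma$. Put $k=H(1-\gamma/2)$. Uniformly on $[0,1]^2$,
\begin{equation}\label{eq:mixed}
\partial_x\partial_yV_0(s)=\gamma\xi(1-s-k)+O(\xi^2),\qquad\partial_x\partial_yV_1(s)=\gamma\xi(s-k)+O(\xi^2).
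\end{equation}

Let $\Phi(x,y)=V_0(x,y)+V_1(0,y)$. Then $\Phi-V_0$ does not depend on $x$. Since $V_0(0,y)=0$, we also have $\Phi-V_1=(V_0-V_1)(x,y)-(V_0-V_1)(0,y)$. A player $j\ge1$ can change $y$ by at most $1/n$. So $\Phi$ is an $\alpha$-potential function with
\[
\alpha:=\frac1n\max_{s,x,y}|\partial_x\partial_y(V_0-V_1)|=\frac{\gamma\xi}{n}+O(\xi^2).
\]

Now suppose $V_r$ is an $\alpha'$-potential function. Replacing $r(s,a)$ by $r(s,a)-(L^{\ul a}f)(s)$ subtracts the vector $f$ from every $V_r(\pi)$. We may therefore assume $V_r(\ul 0)=0$, that is, $r(s,0)=0$ for both $s$. For $x,y\in\{0,1\}$, let $\pi^{xy}$ be the policy in which player $0$ plays $x$ in state $0$, the others play $y$ in state $1$, and all remaining actions are $0$. Then $r^{\pi^{xy}}=(c_0x,c_1y)$ for two constants $c_0,c_1$, so
\[
V_r(\pi^{xy})=c_0V_0(x,y)+c_1V_1(x,y).
\]
One unilateral deviation leads from $\pi^{00}$ to $\pi^{10}$. A sequence of $n$ deviations, by players with the common value $V_1$, leads from $\pi^{00}$ to $\pi^{01}$. Since $V_0(0;1,0)\ge1$ and $V_1(1;0,1)\ge1$, we get $|c_0-1|\le\alpha'$ and $|c_1-1|\le n\alpha'$.

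Let $\square f=f(1,1)-f(1,0)-f(0,1)+f(0,0)$, evaluated at state $0$. The deviations of player $0$ at $y=0$ and at $y=1$, together with \eqref{eq:mixed}, give
\[
2\alpha'\ge|(c_0-1)\,\square V_0+c_1\,\square V_1|\ge\gamma\xi k-O(\xi^2+\xi\alpha').
\]
Hence $\bar\alpha\ge\gamma\xi k/2-O(\xi^2)$, and $\liminf_{\xi\to0}\bar\alpha/\alpha\ge nk/2>nH/4$. Any sufficiently small $\xi$ gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:rep}}

Put $q_i^{\bar\pi}(s,b)=u_i(s,b)+\gamma\sum_{s'}P(s'|s,b)V_i(s',\bar\pi)$, which lies in $[0,\lambda H]$. After the first step of $\game^n$, the second coordinate of the state is freshly drawn and uniform. So from then on the first coordinate and the action evolve as in $\game$ under $\bar\pi$. This proves (i), and also
\begin{equation}\label{eq:repV}
V_{(i,l)}\big((s,k),\pi\big)=\langle\pi(s,k),q_i^{\bar\pi}(s)\rangle .
\end{equation}

For (ii), let entry $(s,k)$ of $\Phi(\pi)$ be the value $V_{(c(s),k)}((s,k),\pi)$ of the player who controls that state. If that player deviates, the error in \eqref{eq:alpha} at $(s,k)$ is zero. Suppose another player deviates, and call the new policy $\pi'$. Then $\pi'(s,k)=\pi(s,k)$, and $\|\bar\pi'(s')-\bar\pi(s')\|_1\le2/n$ for all $s'$. Hence $\|B_{u_i}(\bar\pi',\bar\pi)\|_\infty\le\lambda H/n$ for $i=1,2$. By \eqref{eq:pd}, $\|q_i^{\bar\pi'}-q_i^{\bar\pi}\|_\infty\le\lambda\gamma H^2/n$. By \eqref{eq:repV}, both $\Phi$ and the deviator's value change by at most this amount at $(s,k)$. The error is thus at most $2\lambda\gamma H^2/n=4\lambda\gamma H^2/N$. \qed

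\section{Proofs in Section \ref{sec:alg}}

\subsection{Proof of Lemma \ref{lem:improve}}

For $0\le k\le N$, let $\pi^k$ agree with $\pi$ except that players $1,\dots,k$ follow $\pi'$ at the single state $s$. Put $\ell_k=M^{\pi^k}(s,s)\in[1,H]$ and $w_k=\ell_k/\ell_N$. Advantages between these policies vanish outside $s$. We compute $V_\phi(s,\pi^N)-V_\phi(s,\pi^0)$ from \eqref{eq:pd}, once directly and once as a telescoping sum. Dividing by $\ell_N$ gives
\begin{equation}\label{eq:hybrid}
B_\phi(\pi',\pi)(s)=\sum_{k=1}^Nw_k\big\langle\delta_k,Q^{\pi^{k-1}}_{\phi,k}(s)\big\rangle .
\end{equation}

The laws of the joint action at $s$ under any two of these policies are within total variation distance $\sigma/2$. So the two expectations of any function with values in $[0,C]$ differ by at most $C\sigma/2$. We draw two consequences.

First, $M^{\pi^k}-M^{\pi^N}=\gamma M^{\pi^k}(P^{\pi^k}-P^{\pi^N})M^{\pi^N}$, and only row $s$ of the middle factor can be nonzero. By \eqref{eq:M}, column $s$ of $M^{\pi^N}$ has entries in $[0,\ell_N]$. Hence $|\ell_k-\ell_N|\le\ell_k\ell_N\sigma/2$, and
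\begin{equation}\label{eq:w}
|w_k-1|\le H\sigma/2 .
\end{equation}

Second, $a\mapsto u_k(s,a)+\gamma\sum_{s'}P(s'|s,a)V_k(s',\pi)$ has values in $[0,H]$. Hence $\|B_{u_k}(\pi^{k-1},\pi)\|_\infty\le H\sigma/2$, and \eqref{eq:pd} gives $\|V_k(\pi^{k-1})-V_k(\pi)\|_\infty\le H^2\sigma/2$. Changing first the opponents' actions at $s$ and then the continuation value, we obtain
\begin{equation}\label{eq:Q}
\|Q_k^{\pi^{k-1}}(s)-Q_k^\pi(s)\|_\infty\le H\sigma/2+\gamma H^2\sigma/2=H^2\sigma/2 .
\end{equation}

With all $Q$-functions evaluated at $s$, the $k$th term of \eqref{eq:hybrid} minus $\langle\delta_k,Q_k^\pi\rangle$ equals
\[
w_k\big\langle\delta_k,Q^{\pi^{k-1}}_{\phi,k}-Q_k^{\pi^{k-1}}\big\rangle
+(w_k-1)\big\langle\delta_k,Q_k^{\pi^{k-1}}\big\rangle
+\big\langle\delta_k,Q_k^{\pi^{k-1}}-Q_k^\pi\big\rangle .
\]
We use Theorem \ref{thm:team}(ii), \eqref{eq:w}, \eqref{eq:Q}, and $|\langle\delta_k,Q_k^{\pi^{k-1}}\rangle|\le H\|\delta_k\|_1/2$. They bound the absolute value of this expression by
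\[
\|\delta_k\|_1\Big[\Big(1+\frac{H\sigma}2\Big)\beta+\frac{H^2\sigma}4+\frac{H^2\sigma}2\Big]\le\|\delta_k\|_1(\beta+H^2\sigma),
\]
where the last step uses $\beta\le H/2$. Summing over $k$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sum}}

By \eqref{eq:M} and \eqref{eq:pd},
\[
V_\phi(\pi^{(t+1)})-V_\phi(\pi^{(t)})\ge M^{\pi^{(t+1)}}(f_t-e\mathbf 1)\ge f_t-eH\mathbf 1 .
\]
Sum over $t\in[T]$. By Theorem \ref{thm:team}(i), each entry of $V_\phi(\pi^{(T+1)})-V_\phi(\pi^{(1)})$ is at most $C_\Phi+\beta$. \qed

\subsection{Proof of Lemma \ref{lem:convert}}

Each $d^{\pi'}_\mu$ is a probability vector bounded by $\bar d_\mu$. So \eqref{eq:gaps} and the Cauchy--Schwarz inequality give
\[
\Gap_\mu(\pi^{(t)})\le H\theta+H\Big(\sum_s\bar d_\mu(s)\,y_t(s)^2\Big)^{1/2}.
\]
Average over $t$, and use the concavity of the square root and $\sum_s\bar d_\mu(s)=\tk$. This gives the first claim. For the second, replace $\bar d_\mu(s)$ by $1$ and maximize over $\mu$ before averaging. \qed

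\end{document}
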